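# Tracking Has No Hard Phase: Exact and Attainable Limits of High-Dimensional Filtering with Applications to Regression and PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of an $n$-dimensional target whose coordinates follow independent copies of a stationary Markov process. The initial state is known, and $\alpha n$ random samples arrive per unit time. We treat regression through a Lipschitz function of finitely many projections, and principal component analysis (PCA). As $n\to\infty$, the error of the Bayes-optimal filter and smoother is given by a fixed-point equation for one coordinate in white Gaussian noise. For a static target, the analogous equation can have several solutions, and efficient algorithms are believed to be stuck at the worst one. We prove that this never happens in tracking. The solution is unique at every sampling rate and noise level, and message passing attains the Bayes error to any fixed accuracy in time linear in the size of the data. For a single feature vector, we also obtain a one-variable formula for the steady-state error. It shows that two linear measurements per change is the sharp threshold for tracking a finite-alphabet signal.

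## I. Introduction

### A. Motivations

Wang, Mattingly and Lu [1] showed that online algorithms for regularized regression and PCA decouple, in high dimensions, into one-dimensional stochastic processes. One of their motivating questions is how well a changing model can be tracked, and they leave time-varying targets for future work. We address the strongest form of that question: what is the best tracking error of *any* method, and can an efficient algorithm reach it?

For static targets the expected answer to the second part is no. The Bayes error is known [2], [3], but in sparse regression, phase retrieval and sparse PCA there is a *hard phase* in which no efficient algorithm is known to attain it [3], [4]. Low-degree lower bounds support the belief that such gaps are real [5]. A moving target would seem to be harder still, since the optimal tracker is a nonlinear filter in $n$ dimensions. We show instead that, once the target has been acquired, the hard phase disappears.

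### B. Examples of Tracking Problems

Let $S(t)$, $t\ge0$, be a stationary, time-homogeneous Markov process with càdlàg paths in a Polish space. Let $\xi(t)\in\mathbb R^r$ be a fixed Borel function of $S(t)$, with $\rho=\mathbb E\,\xi(t)\xi(t)^T$ finite. We assume only that the target has some randomness in every direction:
$$\mathbb E\,\mathrm{Cov}(\xi(t)\mid S(0))\succ0\qquad\text{for all }t>0.\tag{1}$$
This covers irreducible finite chains, Ornstein–Uhlenbeck processes, and sparse signals whose support and amplitudes both change.

Take independent copies $S^1,\dots,S^n$, and let $\Xi(t)\in\mathbb R^{n\times r}$ have rows $\xi^i(t)^T$. Sample $k\geq1$ arrives at time $t_k=k/(\alpha n)$. Below, $a_k\in\mathbb R^n$, $w_k\in\mathbb R$ and $c_k\in\mathbb R^r$ are standard Gaussian, independent of each other and of the target.

**Example 1 (Regression).** Sample $k$ is $(a_k,y_k)$, where
$$y_k=f\big(\Xi(t_k)^Ta_k/\sqrt n\big)+\sigma w_k,\qquad\sigma>0.$$
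The link $f:\mathbb R^r\to\mathbb R$ is Lipschitz, and there is no direction along which it is everywhere constant. Linear regression, phase retrieval with $f(z)=|z|$, and two-layer ReLU networks of fixed width are special cases.

**Example 2 (PCA).** Sample $k$ is $y_k=\sqrt{\omega/n}\;\Xi(t_k)c_k+a_k$, where $\omega>0$.

The data $\mathcal D_T$ consist of the initial states $S^i(0)$ and the samples with $t_k\le T$. The *data matrix* $A$ has rows $a_k^T/\sqrt n$ in regression and $y_k^T/\sqrt n$ in PCA.

We call an estimator *efficient* if it alternates a fixed number of matrix-vector products by $A$ and $A^T$ with fixed row-wise maps. Neither the number nor the maps may depend on $n$. Its cost is $O(n^2)$, which is linear in the size of the data.

### C. Contributions and Paper Outline

Theorem 1 gives the exact Bayes error in both examples and shows that efficient estimators attain it, with no exceptional parameter values. Theorem 2 gives the steady-state error. Section II states these results and Section III explains the mechanism. Section IV proves them under three assumptions on the observation model, which Section V verifies.

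*Notation.* Symmetric matrices are compared in the positive semidefinite (PSD) order. We write $\langle\Lambda,R\rangle=\int_0^\infty\mathrm{tr}(\Lambda(t)R(t))\,dt$. For families of vectors $u^i,v^i$, we write $\mathrm{Gram}(u,v)=\frac1n\sum_i(u^i,v^i)(u^i,v^i)^T$. Constants $C$ do not depend on $n$.

## II. Summary of Main Results for Regression and PCA

### A. A Filtering Problem for One Coordinate

A *profile* is a bounded, measurable, compactly supported function $\lambda$ from $[0,\infty)$ to PSD matrices. Suppose that we know $S(0)$ and observe the whole path of
$$dY=\lambda(t)^{1/2}\xi(t)\,dt+dW,\tag{2}$$
where $W$ is an independent Brownian motion. Define
$$e_\lambda(t)=\mathbb E\,\mathrm{Cov}(\xi(t)\mid S(0),Y),\qquad I(\lambda)=I(S;Y\mid S(0)).$$

The observation model enters through two functions of a matrix $0\preceq q\preceq\rho$. For regression, take independent $P\sim N(0,q)$, $Z-P\sim N(0,\rho-q)$ and $w\sim N(0,1)$. Put $y=f(Z)+\sigma w$ and $\chi=\nabla f(Z)w/\sigma$. The gradient exists almost surely because $\rho\succ0$. Set
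$$\Psi(q)=I(Z;y\mid P),\qquad J(q)=\mathbb E\,gg^T,\quad g=\mathbb E[\chi\mid y,P].$$
For PCA, set
$$\Psi(q)=\frac\omega2\mathrm{tr}(\rho-q)-\frac12\log\frac{\det(\mathrm{Id}+\omega\rho)}{\det(\mathrm{Id}+\omega q)},\qquad J(q)=\omega^2q(\mathrm{Id}+\omega q)^{-1}.$$

### B. The Scaling Limit of the Optimal Tracker

**Theorem 1.** In either example, for every $\alpha,T>0$, exactly one profile $\lambda_T$ supported on $[0,T]$ satisfies
$$\lambda(t)=\alpha J\big(\rho-e_\lambda(t)\big),\qquad0\le t\le T.\tag{3}$$
Let $\psi$ be any real Borel function with $\mathbb E\psi(S(0))^2<\infty$. Let $\mathrm{mmse}_T(t)=\mathbb E\,\mathrm{Var}(\psi(S(t))\mid S(0),Y)$ in the channel (2) with profile $\lambda_T$. As $n\to\infty$, the following hold.

(a) Uniformly in $t\in[0,T]$,
$$\frac1n\sum_i\mathbb E\,\mathrm{Var}\big(\psi(S^i(t))\mid\mathcal D_T\big)\to\mathrm{mmse}_T(t).$$

(b) For every $\varepsilon>0$, there is an efficient estimator $x^i(t)$ with
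$$\limsup_n\ \sup_{t\le T}\Big[\frac1n\sum_i\mathbb E\big(x^i(t)-\psi(S^i(t))\big)^2-\mathrm{mmse}_T(t)\Big]\le\varepsilon.$$

(c) With $Q(T)=\rho-e_{\lambda_T}(T)$,
$$\frac1nI\big((S^i)_i;\mathcal D_T\mid(S^i(0))_i\big)\to\alpha\int_0^T\Psi(Q(t))\,dt.$$

**Remark 1.** By (a), (b) and orthogonality, the estimator approximates the true posterior mean of $\psi(S^i(t))$ in mean square. Taking indicator functions for $\psi$ gives marginal posterior probabilities, as needed for optimal support recovery.

**Remark 2.** The case $t=T$ is filtering. The limiting error is continuous in $(T,t)$ by Lemma 1. Rerunning the estimator on a fine time grid, and holding its output in between, therefore gives a causal tracker that is nearly optimal throughout a bounded horizon. Its amortized cost is $O(n)$ per sample. Unlike the algorithms in [1], it stores past samples.

**Remark 3.** The initial state matters. If it is unknown and the target barely moves, we are back in the static problem. Theorem 1 says that any computational gap comes from acquiring the target, and none from following it.

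### C. The Steady State

Let $r=1$. For a constant $\ell\ge0$, the one-coordinate filtering error $e_{\ell1_{[0,T]}}(T)$ is nondecreasing in $T$, by Lemma A(iv) in the Appendix. Call its limit $\mathrm{cmmse}(\ell)$, and put $\bar I(\ell)=\frac\ell2\mathrm{cmmse}(\ell)$.

**Theorem 2.** For $r=1$, $Q(T)$ decreases to a limit $Q_\infty$, which is the unique solution in $[0,\rho]$ of
$$\alpha\Psi(Q_\infty)=\min_{0\le q\le\rho}\Big\{\bar I(\alpha J(q))+\alpha\Psi(q)-\frac\alpha2J(q)(\rho-q)\Big\}.\tag{4}$$

For linear regression, $J(q)=1/(\sigma^2+\rho-q)$ and $\Psi(q)=\frac12\log(1+(\rho-q)/\sigma^2)$. The optimal steady-state error $e_\infty=\rho-Q_\infty$ is then given by
$$\sigma^2+e_\infty=\min_{\sigma^2\le v\le\sigma^2+\rho}v\exp\Big(\frac{\sigma^2+\mathrm{cmmse}(\alpha/v)}{v}-1\Big).\tag{5}$$

**Corollary 1 (Two measurements per change).** Consider linear regression. Let $\xi=S$ be an irreducible chain on a finite subset of $\mathbb R$, making on average $\nu>0$ jumps per unit time.

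(a) As $\sigma\to0$, we have $e_\infty=\sigma^{2-4\nu/\alpha+o(1)}$ if $\alpha>2\nu$, and $\liminf e_\infty>0$ if $\alpha<2\nu$.

(b) Withholding the initial state raises the Bayes filtering error at time $T$ by at most $C/\sqrt T+o(1)$ as $n\to\infty$, with $C$ independent of $T$. Thus (5) is also the steady-state Bayes error from an unknown start.

**Corollary 2 (Sparse PCA at any signal-to-noise ratio).** Let $\xi$ be redrawn at rate one from the law that puts mass $1-\beta$ at $0$ and mass $\beta/2$ at each of $\pm\beta^{-1/2}$. In PCA, for all fixed $\alpha,\omega>0$, we have $Q_\infty\to1$ as $\beta\to0$.

For comparison, static PCA with this marginal law and $\alpha n$ samples is conjectured to be intractable when $\alpha\omega^2<1$, however small the constant $\beta$ is [4]. The moving target can be followed efficiently and almost perfectly, although only $\alpha n$ samples arrive per correlation time.

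### D. Connections to Prior Work

Ziniel and Schniter [6] proposed approximate message passing (AMP) with Markov priors for dynamic compressed sensing. Our algorithm is of that type, with the output step of generalized AMP [7]. For linear Gaussian models, filters with random regressors have been studied by random matrix methods [8]. Streaming inference of a static target is treated in [1], [9]. We know of no published result that identifies or attains the Bayes tracking error for general Markov dynamics and nonlinear observations.

The closest phenomenon is threshold saturation by spatial coupling [10]–[13]. There, a banded and seeded measurement ensemble is designed so that message passing matches the Bayes error of the uncoupled problem. Uniqueness of continuum profiles for coupled scalar recursions is studied in [14]. Here the sensing vectors are i.i.d., nothing is designed, and optimality holds for the given data at every time. The coupling comes from the target itself, and it is nonlinear and matrix-valued.

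Our uniqueness proof adapts the sliding method of Berestycki and Nirenberg [15]. The passage from an algorithm to a matching lower bound is an area argument of the kind used in [16]–[18].

## III. Main Ideas and Insights

### A. Sliding in Time

Message passing climbs from $\lambda=0$ to the smallest solution $\lambda^-$ of (3). A hard phase would require a larger solution $\lambda^+$.

Compare $\lambda^-(t)$ with $\lambda^+(t+h)$. The shifted observer has two handicaps: its exact knowledge of the state is older, and it sees less of the future. At $h=T$ it is clearly worse. The first handicap turns any weak inequality between the two profiles into a strict one, so they cannot touch as $h$ decreases. Hence $\lambda^+\preceq\lambda^-$. In the language of spatial coupling, the Markov property makes the initial state a seed as strong as a perfectly known past.

### B. Counting Information

Add a side channel that observes every coordinate at signal-to-noise ratio $\gamma$. The error of our algorithm bounds from above both the information in each new sample and the information gained by raising $\gamma$. Since the solution of (3) never jumps, these bounds can be integrated exactly. For large $\gamma$ their total matches a trivial lower bound. Each bound must therefore be tight, which forces the algorithm to be optimal.

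## IV. The Scaling Limit for General Observation Models

### A. The Meta-Theorem

Fix $\psi$ and put $\zeta(t)=(\xi(t),\psi(S(t)))\in\mathbb R^{r+1}$. We now allow $(r+1)\times(r+1)$ profiles $\Lambda$, with $\zeta$ in place of $\xi$ in (2), and pad $r\times r$ profiles with zeros. Let $\hat\zeta(t)=\mathbb E[\zeta(t)\mid S(0),Y]$. Its error matrix is $R_\Lambda(t)$, and $e_\Lambda(t)$ is the upper left $r\times r$ block. Lemma A in the Appendix collects their basic properties.

For $\theta=(T,\gamma)\in[0,\infty)^2$, define
$$\Gamma_\theta=\gamma\,\mathrm{Id}\,1_{[0,T]},\qquad F_\theta\lambda=\alpha J(\rho-e_{\lambda+\Gamma_\theta})\,1_{[0,T]}.$$
The *side channel* observes each $\zeta^i$ with profile $\Gamma_\theta$ and independent noise. We make three assumptions.

**(A.1)** The map $J$ is continuous, PSD-valued and monotone, and $q\prec q'$ implies $J(q)\prec J(q')$. The function $\Psi$ is continuous and $\Psi(\rho)=0$. For $q\preceq q'$,
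$$\tfrac12\mathrm{tr}\,J(q)(q'-q)\le\Psi(q)-\Psi(q')\le\tfrac12\mathrm{tr}\,J(q')(q'-q).\tag{6}$$

**(A.2)** There is a continuous function $L(q,\Sigma)$, defined for PSD $2r\times2r$ matrices $\Sigma$, with $|L|\le C(1+\mathrm{tr}\,\Sigma)$ and
$$L(q,\Sigma_q)=\Psi(q),\qquad\Sigma_q=\begin{pmatrix}\rho&q\\q&q\end{pmatrix}.$$
Call the initial states and the samples before $k$ the *past*. For every $q$ and all bounded functions $x^i\in\mathbb R^r$ of the past,
$$I\big((S^i)_i;\text{sample }k\mid\text{past}\big)\le\mathbb E\,L\big(q,\mathrm{Gram}(\xi(t_k),x)\big).$$

**(A.3)** Fix $\theta$, $j\ge0$ and $\varepsilon>0$, and let $\hat\zeta$ correspond to the profile $F_\theta^j(0)+\Gamma_\theta$. There is an estimator $x^i(t)\in\mathbb R^{r+1}$, based on $\mathcal D_T$ and the side channel, such that
$$\limsup_n\ \sup_{t\le T}\mathbb E\big\|\mathrm{Gram}(\zeta(t),x(t))-\mathbb E(\zeta(t),\hat\zeta(t))(\zeta(t),\hat\zeta(t))^T\big\|\le\varepsilon.\tag{7}$$
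It is bounded uniformly in $n$, and it is efficient when $\gamma=0$.

**Theorem 3.** Under (1) and (A.1)–(A.3), the conclusions of Theorems 1 and 2 hold.

The rest of this section is the proof.

### B. Uniqueness of the Fixed Point

**Proposition 1.** The map $F_\theta$ has a unique fixed point $\lambda_\theta$. It is continuous and nonincreasing on $[0,T]$, and $F_\theta^j\lambda\to\lambda_\theta$ pointwise for every profile $\lambda$.

*Proof.* By Lemma A(ii), (iii) and (A.1), $F=F_\theta$ is monotone, and it is continuous under bounded pointwise convergence of profiles on $[0,T]$. Its values lie between $0$ and $\alpha J(\rho)1_{[0,T]}$. The iterates from these two profiles converge monotonically to fixed points $\lambda^-\preceq\lambda^+$. After one step, every other sequence of iterates lies between these two sequences. Both fixed points are continuous on $[0,T]$ by Lemma A(i). Write $\Lambda^\pm=\lambda^\pm+\Gamma_\theta$ and $e^\pm=e_{\Lambda^\pm}$.

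Call $h\in[0,T]$ *good* if
$$D(t):=\lambda^-(t)-\lambda^+(t+h)\succeq0\qquad\text{for all }t\in[0,T-h].$$
The good values form a closed set. It contains $T$, because $e^-(0)=0$ gives $\lambda^-(0)=\alpha J(\rho)$.

Let $h>0$ be good. We claim that $D\succ0$ on $[0,T-h]$. Lemma A(v) gives $e^+(h)\succ0$, so $D(0)\succ0$ by (A.1). Suppose that $t_0>0$ is the first time at which $D$ is singular. Extend $D$ by zero and put $\Lambda^h=\Lambda^+(\cdot+h)$. Then $\Lambda^-\succeq\Lambda^h+D$, and $D\succ0$ on $[0,t_0)$. Parts (ii), (v) and (iv) of Lemma A give, in that order,
$$e^-(t_0)\preceq e_{\Lambda^h+D}(t_0)\prec e_{\Lambda^h}(t_0)\preceq e^+(t_0+h).$$
The fixed-point equations and the strict monotonicity of $J$ now give $D(t_0)\succ0$. This contradiction proves the claim.

The continuous function $(t,s)\mapsto\lambda^-(t)-\lambda^+(s)$ on $[0,T]^2$ is thus positive definite on the compact segment $s=t+h$, and hence near it. So the good values are also open in $(0,T]$. By connectedness and closedness, every $h\in[0,T]$ is good. The case $h=0$ gives $\lambda^+=\lambda^-$, and the other cases give monotonicity in $t$. ∎

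Write $\Lambda_\theta=\lambda_\theta+\Gamma_\theta$, and let $R_\theta$ and $e_\theta$ be its error matrices. The second moments in (7) are determined by the error matrix. Proposition 1 and Lemma A(iii) therefore show that **(A.3) also holds with the profile $\Lambda_\theta$.**

### C. Integrating the Potential

Define
$$\Phi(\theta)=I(\Lambda_\theta)+\alpha\int_0^T\Psi(\rho-e_\theta(t))\,dt-\tfrac12\langle\lambda_\theta,e_\theta\rangle.$$

**Lemma 1.** The matrix $R_\theta(t)$ is jointly continuous in $(\theta,t)$, and
$$\Phi(T,\gamma)=\alpha\int_0^T\Psi(Q(t))\,dt+\frac12\int_0^\gamma\!\!\int_0^T\mathrm{tr}\,R_{T,u}(t)\,dt\,du.\tag{8}$$
Moreover, $\limsup_{\gamma\to\infty}[\Phi(T,\gamma)-I(\Gamma_{T,\gamma})]\le0$.

*Proof.* Let $\theta_j\to\theta$. By Lemma A(i), every subsequence of $R_{\theta_j}$ has a further subsequence that converges locally uniformly. Along it, the fixed-point equation shows that $\lambda_{\theta_j}$ converges in $L^1$. By Lemma A(iii) the limit agrees almost everywhere with a fixed point of $F_\theta$, hence with $\lambda_\theta$. This proves continuity.

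Let $\theta\le\theta'$ coordinatewise, and mark the quantities at $\theta'$ with primes. Comparing the iterates from zero gives $\lambda\preceq\lambda'$. Lemma A(ii) and (6) give
$$I(\Lambda')-I(\Lambda)=\tfrac12\langle\Lambda'-\Lambda,R'\rangle+\varepsilon_1,$$
$$\alpha\int_0^T[\Psi(\rho-e')-\Psi(\rho-e)]\,dt=-\tfrac12\langle\lambda,e-e'\rangle-\varepsilon_2,$$
where $0\le\varepsilon_1,\varepsilon_2\le\frac12\langle\Lambda'-\Lambda,R-R'\rangle$. Also,
$$\langle\lambda',e'\rangle-\langle\lambda,e\rangle=\langle\lambda'-\lambda,e'\rangle-\langle\lambda,e-e'\rangle.$$
Combining the three identities,
$$\Phi(\theta')-\Phi(\theta)=\tfrac12\langle\Gamma'-\Gamma,R'\rangle+\alpha\int_T^{T'}\Psi(\rho-e')\,dt+\varepsilon_1-\varepsilon_2.$$

Sum this over a fine partition of the path $(0,0)\to(T,0)\to(T,\gamma)$. The integrals $\int\mathrm{tr}(\Lambda'-\Lambda)$ telescope, and $R-R'$ tends uniformly to zero with the mesh. Hence the total of the remainders vanishes, and the main terms converge to (8).

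Finally, Lemma A(ii) and (6) give $\Phi(\theta)-I(\Gamma_\theta)\le C\int_0^T\mathrm{tr}\,R_{\Gamma_\theta}(t)\,dt$. Estimate $\zeta(t)$ by the rescaled increment of $Y$ over an adjacent interval of length $\gamma^{-1/2}$. The error of this estimate tends uniformly to zero as $\gamma\to\infty$, and so does $R_{\Gamma_\theta}$. ∎

### D. Optimality

Part (b) of Theorem 1 follows from (7) with the profile $\Lambda_{T,0}$. We now prove (a) and (c).

Fix $T$. Given $\mathcal D_T$ and the side channel at level $\gamma$, let $R_n(\gamma,t)$ be the Bayes error matrix of $\zeta^i(t)$, averaged over $i$. Let $nI_n(\gamma)$ be the mutual information between the target and these observations, conditional on the initial states. The proof of Lemma A(ii), applied to all $n$ coordinates, bounds each increment of $I_n$ by the errors at its two endpoints. Since $R_n$ is monotone in $\gamma$, Riemann sums give
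$$I_n(\gamma)=I_n(0)+\frac12\int_0^\gamma\!\!\int_0^T\mathrm{tr}\,R_n(u,t)\,dt\,du.\tag{9}$$
Discarding the samples gives $I_n(\gamma)\ge I(\Gamma_{T,\gamma})$. Define the two slacks
$$d_n=\Phi(T,0)-I_n(0),\qquad d_n(u)=\frac12\int_0^T\mathrm{tr}\,[R_{T,u}(t)-R_n(u,t)]\,dt.$$

*Both slacks are asymptotically nonnegative.* For $d_n(u)$ this follows from (7), since no estimator beats the posterior mean.

For $d_n$, take a grid $0=s_0<\dots<s_K=T$. When $t_k\in(s_j,s_{j+1}]$, apply (A.2) with $q=Q(s_j)$, and with $x$ the estimate of $\xi(s_j)$ from $\mathcal D_{s_j}$ given by (7). By mean-square continuity, $\mathbb E\|\mathrm{Gram}(\xi(t_k),x)-\Sigma_q\|$ is uniformly small when the mesh and $\varepsilon$ are small and $n$ is large. Continuity and linear growth give, for each $\delta>0$ and uniformly in $q$,
$$|L(q,\Sigma)-\Psi(q)|\le\delta+C_\delta\|\Sigma-\Sigma_q\|.$$
The chain rule for mutual information now yields $\limsup_n I_n(0)\le\alpha\int_0^T\Psi(Q(t))\,dt=\Phi(T,0)$.

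*Both slacks vanish.* By (8) and (9),
$$d_n+\int_0^\gamma d_n(u)\,du=\Phi(T,\gamma)-I_n(\gamma)\le\Phi(T,\gamma)-I(\Gamma_{T,\gamma}).$$
The functions $d_n(u)$ are uniformly bounded. Fix $\gamma_0>0$, apply Fatou's lemma on $[\gamma_0,\gamma]$, and let $\gamma\to\infty$. Lemma 1 gives $\limsup_n[d_n+\int_0^{\gamma_0}d_n(u)\,du]\le0$. Both terms therefore tend to zero. The first statement, $d_n\to0$, is (c).

The second statement and $R_n(0,t)\succeq R_n(u,t)$ give
$$\liminf_n\int_0^T\mathrm{tr}\,R_n(0,t)\,dt\ge\frac1{\gamma_0}\int_0^{\gamma_0}\!\!\int_0^T\mathrm{tr}\,R_{T,u}(t)\,dt\,du.$$
The right side tends to $\int_0^T\mathrm{tr}\,R_{T,0}$ as $\gamma_0\to0$. The functions $R_n(0,\cdot)$ are equicontinuous by Lemma A(i). Any uniform subsequential limit is $\preceq R_{T,0}$ by (7), and its integrated trace is at least as large. So it equals $R_{T,0}$. The last diagonal entry gives (a). ∎

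### E. The Steady State

Let $r=1$ and $\gamma=0$. By Lemma A(iv), the profile $\mu=\lambda_{T+h}(\cdot+h)$ satisfies $\mu\le F_{T,0}\mu$. Its iterates increase to $\lambda_T$, so $\mu\le\lambda_T$. Using (iv) again gives $Q(T+h)\le Q(T)$. Thus $Q_\infty$ exists, and (8) gives $\Phi(T,0)/T\to\alpha\Psi(Q_\infty)$.

Define the Lipschitz function
$$\kappa(\ell)=\max_{0\le q\le\rho}\{\alpha\Psi(q)-\tfrac\ell2(\rho-q)\}.$$
By (6), the maximum is attained at $q$ when $\ell=\alpha J(q)$. For profiles on $[0,T]$, put $\mathcal P(\lambda)=I(\lambda)+\int_0^T\kappa(\lambda(t))\,dt$. Then $\Phi(T,0)=\mathcal P(\lambda_T)$. Duncan's formula (13) gives $I(\ell1_{[0,\tau]})/\tau\to\bar I(\ell)$ as $\tau\to\infty$. The convergence is uniform for bounded $\ell$, because these functions are $\rho/2$-Lipschitz.

*Upper bound.* We show that $\lambda_T$ minimizes $\mathcal P$. Suppose that $\mu(t)\in\{\lambda(t),F\lambda(t)\}$ for every $t$, and that either $\mu\le\lambda$ or $\mu\ge\lambda$. Lemma A(ii) gives $I(\mu)-I(\lambda)\le\frac12\langle\mu-\lambda,e_\lambda\rangle$. Pointwise,
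$$\kappa(F\lambda)+\tfrac12(F\lambda)e_\lambda=\alpha\Psi(\rho-e_\lambda)\le\kappa(\lambda)+\tfrac12\lambda e_\lambda.$$
Hence $\mathcal P(\mu)\le\mathcal P(\lambda)$.

Start from any profile on $[0,T]$ and iterate $\lambda\mapsto\min(\lambda,F\lambda)$. The decreasing limit satisfies $\lambda\le F\lambda$. From there, the iterates of $F$ increase to $\lambda_T$. No step increases $\mathcal P$, and $\mathcal P$ is continuous along bounded monotone sequences. Starting from a constant $\ell$ therefore gives $\alpha\Psi(Q_\infty)\le\bar I(\ell)+\kappa(\ell)$.

*Lower bound.* Let $T=K\tau$ and $\ell_j=\lambda_T(j\tau)\in[\alpha J(0),\alpha J(\rho)]$. In Duncan's formula for $I(\lambda_T)$, revealing the state at the start of each window of length $\tau$ can only lower the integrand. Since $\lambda_T$ is nonincreasing, the Markov property gives $I(\lambda_T)\ge\sum_{j=1}^KI(\ell_j1_{[0,\tau]})$. Monotonicity also gives $\int_0^T\kappa(\lambda_T)\ge\tau\sum_j\kappa(\ell_j)-C\tau$, with $C$ independent of $K$.

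Let $K\to\infty$ and then $\tau\to\infty$. We find that $\alpha\Psi(Q_\infty)$ is at least the minimum of $\bar I+\kappa$ on $[\alpha J(0),\alpha J(\rho)]$. This proves (4). The solution is unique because $\Psi$ is strictly decreasing by (A.1). ∎

## V. Regression and PCA: Proofs and Technical Details

### A. Assumptions (A.1) and (A.2)

*PCA.* The map $J(q)=\omega[\mathrm{Id}-(\mathrm{Id}+\omega q)^{-1}]$ is continuous, monotone and strictly monotone. Since $\nabla\Psi=-J/2$, integration along a segment gives (6).

For (A.2), recall that a conditional mutual information is at most the expected Kullback–Leibler (KL) divergence to any reference law that depends only on the past. Use $N(0,\mathrm{Id}+\omega XX^T/n)$, where $X$ has rows $(x^i)^T$. In terms of the blocks of $\Sigma=\mathrm{Gram}(\xi(t_k),x)$, the divergence is
$$L=\frac\omega2\mathrm{tr}\big[\Sigma_{11}-(\mathrm{Id}+\omega\Sigma_{22})^{-1}(\Sigma_{22}+\omega\Sigma_{21}\Sigma_{12})\big]-\frac12\log\frac{\det(\mathrm{Id}+\omega\Sigma_{11})}{\det(\mathrm{Id}+\omega\Sigma_{22})}.$$
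It lies in $[0,\frac\omega2\mathrm{tr}\,\Sigma]$ and equals $\Psi(q)$ at $\Sigma_q$.

*Regression.* Let $\mathsf n$ be the $N(0,\sigma^2)$ density and $G$ a standard Gaussian vector. The density of $y$ given $P=p$ is
$$\pi_q(y\mid p)=\mathbb E\,\mathsf n\big(y-f(p+(\rho-q)^{1/2}G)\big).$$
It is jointly continuous, and Jensen's inequality gives $|\log\pi_q|\le C(1+y^2+|p|^2)$. For (A.2), use the reference law $\pi_q(\cdot\mid X^Ta_k/\sqrt n)$ for $y_k$. This gives
$$L(q,\Sigma)=\mathbb E\log\frac{\mathsf n(y-f(Z))}{\pi_q(y\mid P)},\qquad(Z,P)\sim N(0,\Sigma),$$
which has the required properties.

For (A.1), differentiation under the expectation shows that $g=\nabla_p\log\pi_q(y\mid P)$ almost surely. Let $\Delta=q'-q\succeq0$. Couple the two models by $P'=P+N$, where $P$, $N\sim N(0,\Delta)$ and $Z-P'$ are independent. Then $g'=\mathbb E[\chi\mid y,P,P']$ and $g=\mathbb E[g'\mid y,P]$. Hence
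$$J(q')-J(q)=\mathbb E(g'-g)(g'-g)^T\succeq0.$$

Given $(y,P)$, the law of $N$ has density $\pi_{q'}(y\mid P+\cdot)/\pi_q(y\mid P)$ relative to $N(0,\Delta)$. Its expected KL divergence from $N(0,\Delta)$ is $\Psi(q)-\Psi(q')$, and Gaussian integration by parts shows that its mean is $\Delta g$. The variational formula for KL, tested on $N\mapsto g^TN$, bounds the divergence below by $\frac12g^T\Delta g$. The Gaussian logarithmic Sobolev inequality bounds it above by $\frac12\mathbb E[g'^T\Delta g'\mid y,P]$. Taking expectations gives (6).

For strict monotonicity, let $q\prec q'$. Replacing $q$ by the midpoint, we may assume $0\prec q\prec\rho$. We have $\mathbb E\,gN^T=J(q)\Delta$ and $\mathbb E\,g'N^T=\mathbb E\,\chi N^T=0$. So $v^T(J(q')-J(q))v=0$ implies $J(q)v=0$, that is, $v^Tg=0$. The smooth function $\pi_q(y\mid\cdot)$ is then constant along $v$. So is its mean, which is a Gaussian convolution of $f$. Gaussian convolution is injective, so $f$ is constant along $v$, and $v=0$.

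For continuity, replace $\nabla f$ in $\chi$ by a bounded continuous approximation in $L^2(N(0,\rho))$. This changes $J$ by a uniformly small amount, since conditional expectation is a contraction. After the replacement, $g$ is a ratio of continuous functions of $(q,y,p)$ with positive denominator, and it has bounded fourth moments. Its second moment is therefore continuous in $q$.

### B. The Algorithm and Its State Evolution

We use the state evolution theorem for AMP [19, Thm. 1 and Sec. 3.5], in the form with memory and side information described in [20, Sec. 2].

**State evolution theorem.** Let $N\in\mathbb R^{m\times n}$ have i.i.d. $N(0,1/n)$ entries, with $m/n\to\delta>0$. Let $u_1,\dots,u_n$ be bounded i.i.d. vectors. Let each of $v_1,\dots,v_m$ consist of an independent standard Gaussian vector and a deterministic label from a finite set, with convergent label frequencies. Assume that $u,v$ are independent of $N$. For smooth vector-valued maps with bounded derivatives, applied row-wise, set
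$$x^j=\eta_j(h^0,\dots,h^{j-1},u),\qquad p^j=Nx^j-\sum_{l<j}g^l\,\mathsf B_{jl}^T,$$
$$g^j=g_j(p^0,\dots,p^j,v),\qquad h^j=N^Tg^j-\sum_{l\le j}x^l\,\mathsf C_{jl}^T.$$
For fixed $j$, the empirical laws of the rows of $(h^0,\dots,h^j,u)$ and $(p^0,\dots,p^j,v)$ converge in probability in Wasserstein-2 distance. In the limit, the $h$'s are centered Gaussian and independent of $u$, with covariances $\delta\,\mathbb E\,g^j(g^l)^T$. The $p$'s are centered Gaussian and independent of $v$, with covariances $\mathbb E\,x^j(x^l)^T$. Here $\mathsf B_{jl}=\mathbb E\,\partial_{h^l}\eta_j$ and $\mathsf C_{jl}=\delta\,\mathbb E\,\partial_{p^l}g_j$, computed under the limiting laws.

Singular covariances are covered by the perturbation argument of [21]. Add a small independent Gaussian vector to the output of each map. The covariances become nonsingular, and both the iterates and their limits change little, because $\|N\|=O_P(1)$.

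**The algorithm.** Partition $[0,T]$ into finitely many intervals $\mathcal T_\ell$. Let $b^i$ be a bounded finite-dimensional statistic of $S^i(0)$ and of the side channel of coordinate $i$. For finitely many $j$, iterate
$$X^j=\eta_j(H^{j-1},b),\qquad P^j=AX^j-G^{j-1}\mathsf B_j^T,\qquad H^j=A^TG^j-X^j\mathsf C_j^T,\tag{10}$$
omitting terms with index $-1$. Each iterate has one block of columns per interval. Block $\ell$ of $X^j$ estimates $\xi(t)$ for $t\in\mathcal T_\ell$, or $\zeta(t)$ at the last step. If $t_k\in\mathcal T_\ell$, row $k$ of $G^j$ has $g_{j\ell}(y_k,P^j_{k\ell})\in\mathbb R^r$ in block $\ell$ and zeros elsewhere. In PCA the argument $y_k$ is absent. All maps are bounded and smooth, with bounded derivatives.

We define a one-coordinate *limit model* recursively. Given a variable $X^j$ defined jointly with $(S,b)$, introduce for $t\in\mathcal T_\ell$ the following sample variables.

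- In regression, $(Z,P)$ is centered Gaussian with the second moments of $(\xi(t),X^j_\ell)$. The variables $y,\chi$ are as in Section II-A.
- In PCA, $\chi=\sqrt\omega\,c$ with $c$ standard Gaussian, and $P$ is $\mathbb E[X^j_\ell\xi(t)^T]\chi$ plus independent $N(0,\mathbb E X^j_\ell(X^j_\ell)^T)$ noise.

With $g=g_{j\ell}(y,P)$, put $M(t)=\mathbb E\,g\chi^T$ and $V(t)=\mathbb E\,gg^T$. Set
$$H^j_\ell=\alpha\int_{\mathcal T_\ell}M(t)\xi(t)\,dt+N\Big(0,\ \alpha\int_{\mathcal T_\ell}V(t)\,dt\Big),\qquad X^{j+1}=\eta_{j+1}(H^j,b),\tag{11}$$
where the noises are independent of each other and of $(S,b)$. In (10) we take $\mathsf B_j=\mathbb E\,\partial_H\eta_j$, and $\mathsf C_j$ block diagonal with blocks $\alpha\int_{\mathcal T_\ell}\mathbb E\,\partial_Pg_{j\ell}\,dt$.

**Lemma 2.** The matrix $\mathrm{Gram}(\zeta(t),X^j)$ converges in $L^1$, uniformly in $t\le T$, to the second-moment matrix of $(\zeta(t),X^j)$ in the limit model.

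*Proof.* First let the samples be generated by a bounded process that is constant on the cells of a finite refinement of the partition. Let $f$ be smooth with bounded derivatives. Collect the values of the process in a matrix $U$ with $n$ rows and one block per cell. We include $U$, $b$ and a truncation of $\zeta(t)$ in the side information $u$, and label each sample by its cell.

In regression, take $N=A$ and append $U$ to $x^0$. The projections $Z$ are then columns of $p^0$, so $G^j$ is a smooth function of $(p^0,p^j,v)$. Integration by parts in $w$ gives $\mathbb E\,\partial_Zg=\mathbb E\,g\chi^T$. Thus the correction term that multiplies $U$ is exactly the first term of $H^j_\ell$ in (11). Since (10) does not subtract it, $H^j$ equals this term plus $h^j$. Distinct blocks of $G^j$ have disjoint supports, so the Gaussian blocks are independent. This gives (11).

In PCA, $A=N+n^{-1}KU^T$, where row $k$ of $K$ contains $\sqrt\omega\,c_k^T$ in the block of its cell and zeros elsewhere. The second term contributes $K(U^TX^j/n)$ to $P^j$ and $U(K^TG^j/n)$ to $H^j$. Replace the two matrices in parentheses by their values in the limit model. The result is an instance of the state evolution theorem, with limit (11). By induction on $j$, the replacement changes each iterate by $o_P(\sqrt n)$ in Frobenius norm.

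In general, truncate and freeze $\xi$ to obtain such a process $\xi'$ with $\sup_t\mathbb E|\xi(t)-\xi'(t)|^2\le\varepsilon^2$. Mollify $f$ to obtain $f'$ with $\|f-f'\|_\infty\le\varepsilon$. Use the same $a_k,w_k,c_k$. In regression, $\mathbb E\sum_k(y_k-y_k')^2\le C\varepsilon^2n$. In PCA, $\mathbb E\|A-A'\|_F^2\le C\varepsilon^2$.

Let $\xi'\to\xi$ first and $f'\to f$ second. By induction on $j$, the limit models and the matrices $\mathsf B_j,\mathsf C_j$ converge. The second limit uses the bounded almost sure convergence $\nabla f'(Z)\to\nabla f(Z)$. Since $\|A\|=O_P(1)$ and the maps are Lipschitz, the true and approximate iterates differ by an arbitrarily small multiple of $\sqrt n$, with probability arbitrarily close to one.

Finally, $X^j$ is bounded. This upgrades the convergence to $L^1$ and removes the truncation of $\zeta(t)$. Mean-square continuity gives uniformity in $t$. ∎

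### C. Assumption (A.3)

By Lemma 2, it suffices to approximate the second moments in (7) within the limit model. We use induction on $j$. Assume the claim for $j$, and put $q=\rho-e_{F^j(0)+\Gamma}$ and $\lambda=\alpha J(q)=F^{j+1}(0)$ on $[0,T]$. The experiment with profile $\lambda+\Gamma$ is equivalent to observing $S(0)$, the side channel, and
$$dH=\lambda(t)\xi(t)\,dt+\lambda(t)^{1/2}dW.\tag{12}$$
We choose the parts of the algorithm from last to first.

*The final map.* By martingale convergence and density, $\hat\zeta(t)$ is within $\varepsilon$ in $L^2$ of a smooth compactly supported function of finitely many increments of $H$ and of a bounded statistic $b$. By Lemma A(i), finitely many times $t$ suffice to cover $[0,T]$. This fixes $\eta_{j+1}$. The same argument without $H$ proves the case $j=0$.

*The sample maps.* At second moments $\Sigma_{q(t)}$, the variable $\mathbb E[\chi\mid y,P]$ has second moment $J(q(t))$. In regression this is the definition. In PCA the variable is $\omega(\mathrm{Id}+\omega q)^{-1}P$, and $P$ has covariance $q+\omega q^2$.

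Given $\delta>0$, approximate this variable in $L^2$ by a smooth compactly supported $g$, so closely that $M$ and $V$ are both within $\delta$ of $J(q(t))$. For fixed $g$, the matrices $M$ and $V$ depend continuously on the second moments when the block $\rho$ is held fixed. By compactness of $[0,T]$, we obtain a partition, one map per interval, and a tolerance $\varepsilon'>0$ with the following property. Whenever the second moments are within $\varepsilon'$ of $\Sigma_{q(t)}$, both $M(t)$ and $V(t)$ are within $2\delta$ of $J(q(t))$.

*The earlier iterations.* Use the induction hypothesis with accuracy $\varepsilon'$. Take a common refinement of all the partitions, and concatenate the statistics $b$.

As $\delta\to0$, the sums of blocks of (11) that enter $\eta_{j+1}$ converge in law, jointly with $(S,b)$, to the corresponding increments of (12). Here $b$ is the statistic used by $\eta_{j+1}$. That map is fixed, bounded and continuous, so the required second moments converge. This proves (A.3), and hence Theorems 1 and 2. ∎

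## VI. Conclusion

For targets with independent stationary Markov coordinates and a known initial state, optimal tracking in high dimensions reduces to a one-coordinate problem and carries no computational penalty. The proof needs no convexity of the link or of the prior.

Our results take $n\to\infty$ before $T\to\infty$, assume Gaussian sensing vectors and a known model, and give no explicit bound on the number of iterations in terms of $T$ and $\varepsilon$. It remains open whether a sliding-window algorithm stays optimal over horizons that grow with $n$.

## Appendix

### A. Useful Lemmas

We use Duncan's theorem [22]. If $dY=X\,dt+dW$, where $X$ is independent of $W$ and $\mathbb E\int_0^T|X|^2dt<\infty$, then
$$I(X;Y_{[0,T]})=\frac12\int_0^T\mathbb E\big|X(t)-\mathbb E[X(t)\mid Y_{[0,t]}]\big|^2dt.\tag{13}$$

**Lemma A.**

(i) For any $\sigma$-field $\mathcal G$, the map $t\mapsto\mathbb E[\zeta(t)\mid\mathcal G]$ is uniformly continuous in $L^2$, and its error matrix is bounded and uniformly continuous. The moduli do not depend on $\mathcal G$.

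(ii) If $\Lambda\preceq\Lambda'$, then $R_{\Lambda'}\preceq R_\Lambda$ and
$$\tfrac12\langle\Lambda'-\Lambda,R_{\Lambda'}\rangle\le I(\Lambda')-I(\Lambda)\le\tfrac12\langle\Lambda'-\Lambda,R_\Lambda\rangle.$$

(iii) If $\Lambda_j\to\Lambda$ in $L^1$, then $R_{\Lambda_j}\to R_\Lambda$ locally uniformly.

(iv) $R_\Lambda(t+h)\succeq R_{\Lambda(\cdot+h)}(t)$ for $t,h\ge0$.

(v) For $t>0$, we have $e_\Lambda(t)\succ0$. If an $r\times r$ profile $D$ is positive definite on $(0,t)$, then $e_{\Lambda+D}(t)\prec e_\Lambda(t)$.

*Proof.* (i) Approximate $\zeta$ in $L^2$ by bounded continuous functions of the state. Right-continuity and stationarity then show that $\zeta$ is uniformly mean-square continuous. Conditional expectation is a contraction.

(ii) Independent channels $Y,Y'$ with profiles $\Lambda$ and $D=\Lambda'-\Lambda$ have the sufficient statistic $\int\Lambda^{1/2}dY+\int D^{1/2}dY'$. Its law given $S$ is that of the sufficient statistic for $\Lambda'$. So the two experiments are equivalent, which gives monotonicity. Apply (13) to $Y'$, conditionally on $(S(0),Y)$. The error matrix that appears lies between $R_{\Lambda'}$ and $R_\Lambda$.

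(iii) The KL divergence between the laws of $(S,Y)$ is
$$\tfrac12\int\mathbb E|(\Lambda_j^{1/2}-\Lambda^{1/2})\zeta|^2dt\le C\int\|\Lambda_j-\Lambda\|\,dt.$$
So the laws converge in total variation, and the Bayes error of every bounded target converges. The root mean-square Bayes error is 1-Lipschitz in the target in $L^2$, so truncation extends this to $v^T\zeta(t)$ for every $v$. Part (i) gives local uniformity.

(iv) Reveal $S(h)$. By the Markov property, the earlier observations become irrelevant to the future. By stationarity, what remains is the experiment with profile $\Lambda(\cdot+h)$.

(v) Suppose that $v^Te_\Lambda(t)v=0$. Then $v^T\xi(t)$ is almost surely a function of $(S(0),Y)$. The law of $(S,Y)$ is equivalent to the law under which $Y$ is an independent Brownian motion. So $v^T\xi(t)$ is a function of $S(0)$, and (1) forces $v=0$.

Next suppose that $v^Te_{\Lambda+D}(t)v=v^Te_\Lambda(t)v$, and realize $\Lambda+D$ by $(Y,Y')$ as in (ii). The residual $U=v^T(\xi(t)-\mathbb E[\xi(t)\mid S(0),Y])$ is then unchanged by observing $Y'$, so it is orthogonal to every $Y'(s)$. It is also independent of the noise in $Y'$. Hence $D(s)^{1/2}\mathbb E[\xi(s)U]=0$ for almost every $s$, and so $\mathbb E[\xi(s)U]=0$ for almost every $s<t$. Letting $s\uparrow t$ gives $e_\Lambda(t)v=0$, so $v=0$. ∎

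### B. Proofs of the Corollaries

Let $\xi$ be a finite chain, and let $\mathsf H$ denote entropy. Revealing the skeleton $(\xi(j\Delta))_j$ and then applying (13) gives
$$\bar I(\ell)\le\frac{\mathsf H(\xi(\Delta)\mid\xi(0))}{\Delta}+\frac\ell2\sup_{t\le\Delta}\mathbb E(\xi(t)-\xi(0))^2.\tag{14}$$

*Corollary 2.* The right side of (14) is at most $\mathsf H(\xi(0))/\Delta+\ell\Delta$. Let $\beta\to0$ and then $\Delta\to0$. This shows that $\bar I(\ell)\to0$ for each fixed $\ell$. Taking $q=\rho=1$ in (4) gives $\Psi(Q_\infty)\to0$, so $Q_\infty\to1$. ∎

*Corollary 1(a).* We first show that $\bar I(\ell)=(\nu+o(1))\log\ell$ as $\ell\to\infty$. Small-noise asymptotics of this kind are known [23], and we include a short proof. We have $\mathsf H(\xi(\Delta)\mid\xi(0))=\nu\Delta\log(1/\Delta)+O(\Delta)$. So (14) with $\Delta=1/\ell$ gives the upper bound.

For the lower bound, let $\Delta=\ell^{-1+2\varepsilon}$ and $\Delta'=\ell^{-1+\varepsilon}$, with $\varepsilon>0$ small. Estimate $\xi(j\Delta)$ by rounding $[Y(j\Delta)-Y(j\Delta-\Delta')]/(\sqrt\ell\,\Delta')$ to the nearest state. The error probability is $O(\Delta')$. Fano's inequality gives $\mathsf H(\xi(j\Delta)\mid Y)=O(\Delta'\log\ell)=o(\Delta)$. The information rate about the skeleton is therefore at least $\nu(1-2\varepsilon)\log\ell-O(1)$.

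The expression minimized in (5) is within a constant factor of $v\exp(2\bar I(\alpha/v)/\alpha)$. This function is positive, continuous and independent of $\sigma$. It equals $v^{1-2\nu/\alpha+o(1)}$ as $v\to0$. Minimizing over $\sigma^2\le v\le\sigma^2+\rho$ gives both claims. ∎

*Corollary 1(b).* Consider the per-coordinate Bayes error for $\Xi(t_k)$ given the samples before $k$. Without the initial state it is nonincreasing in $k$, by stationarity. With the initial state it is nondecreasing, by the Markov property. So the difference $\delta_k$ is nonincreasing.

Let $\mu,\mu'$ be the laws of $y_k$ given $a_k$ and the earlier samples, with and without the initial state. Their means differ by $a_k^T(x-x')/\sqrt n$, where $x,x'$ are the two posterior means. The second moment of this difference is $\delta_k$. Let $h^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, which is at most $\min(2,\mathrm{KL}(\mu\|\mu'))$. By Cauchy–Schwarz, the squared difference of the means is at most $2h^2\int y^2\,d(\mu+\mu')$. Since $\mathbb Ey_k^4\le C$, a second application gives $\delta_k^2\le C\,\mathbb E\,\mathrm{KL}(\mu\|\mu')$.

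By the chain rule, these expected divergences sum to at most $n\mathsf H(\xi(0))$. Monotonicity gives $\delta_k\le C\sqrt{n/k}$. Take $k=\lfloor\alpha nT\rfloor+1$ and use Lemma A(i). ∎
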